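# The Stability Region of Buffered IEEE 802.11 Unicast Networks with Large Back-off Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ stations with infinite buffers and Poisson arrivals, which share a channel through a common multi-stage window back-off, as in the unicast mode of IEEE 802.11. No decoupling assumption is made. The smallest window $W$ is required to exceed a constant that depends only on the number of stages, the ratios of the windows and the ratios of the slot lengths. With a retry limit, and for every $N$, we prove that a network with equal arrival rates is ergodic below its saturation throughput and transient above it, discarded packets being counted as departures. For unequal rates, $N$ recursive inequalities decide stability, apart from cases of equality. The same results hold without a retry limit when $N/W$ is bounded, the constant then also depending on that bound. Our constant is far larger than the windows used in practice. Some restriction on the windows is nevertheless needed: two identical stations with nondecreasing windows can be transient strictly below their saturation throughput.

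*MSC 2020 Subject Classification*: Primary 60J10; secondary 60K25, 90B18.

## 1. Introduction

Fayolle and Muhlethaler [10] obtained ergodicity conditions for IEEE 802.11 broadcast with infinite buffers, assuming that a station sees independent busy and idle slots. They proposed point-to-point traffic as the next case to study. For such traffic the usual figure of merit is the *saturation throughput*, the output rate when no queue ever empties. Since Bianchi [3], it has been interpreted as the largest stable load. The difficulty in justifying this is that an unstable network need not be saturated. One station might overflow because the others, by emptying now and then, slow it down.

The classical ways of excluding this rely on monotonicity [1, 5, 14], which is not available once collisions change the windows. For CSMA with fixed attempt probabilities, the stability region is known asymptotically in $N$ [4]. For adaptive back-off, it has been computed under decoupling hypotheses [15], whose justification is delicate [6, 8]. The recent exact results of [7] concern saturated stations. The saturation rule is stated in [2, Theorem V.1] for slotted Aloha with unbounded exponential back-off, but the argument there passes directly from instability to the saturation of the queues.

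We treat the interacting chain itself. Under the bounds (2.1) below and for sufficiently large $W$, Theorem 4.4 shows that *a saturated station always has a strictly larger throughput than a stable one*. Theorem 5.1 deduces the stability region, critical cases excepted, and in particular the saturation rule. These conditions are exact for the given $N$ and $W$, and need no hypothesis on the fixed points or attractors of a mean-field equation.

Section 3 studies an isolated station in an arbitrary channel. Section 4 transfers the resulting estimate to the network, and Section 5 gives the stability conditions. Section 6 shows that the saturation rule can fail when the first windows are small.

## 2. System parameters

The network is specified by the following quantities.

- $N$, the number of stations, and $\lambda_1,\dots,\lambda_N>0$, the rates of their independent Poisson inputs.
- $W_0,\dots,W_m$, the windows of the back-off stages $0,\dots,m$. We put $W=\min_s W_s$ and $w=\lfloor W/2\rfloor$.
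- $\sigma$, $T_s$ and $T_c$, the lengths of a slot containing respectively no, one and several transmissions.

### 2.1 Dynamics

Time $t$ means the end of slot $t$. A station is described by its number $Q$ of packets and, if $Q\ge1$, by its *phase* $(s,k)$. Here $s$ is the stage of the head packet and $k\in\{1,\dots,W_s\}$ is the counter.

In the next slot, the stations with $k=1$ transmit and the other nonempty stations decrease $k$ by one. A lone transmission succeeds and its packet departs. A packet colliding in stage $s<m$ moves to stage $s+1$. For a collision in stage $m$ we allow either of two rules.

- **(R)** *Retry limit*: the packet is discarded, which counts as a departure.
- **(P)** *Persistence*: the packet stays in stage $m$.

The arrivals of the slot are then added. Finally, each nonempty station that has just transmitted, or was previously empty, draws a counter uniformly from $\{1,\dots,W_s\}$. A new head packet has stage $0$, and the station is then called *fresh*. A counter $k$ drawn at time $t$ *expires* in slot $t+k$.

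These are the slots of [3]: the time during which counters are frozen is included in $T_s$ and $T_c$. As in [10], a packet reaching an empty station always draws a counter.

### 2.2 Saturated stations

For a set $S$ of stations, let $X^S$ be the Markov chain in which the stations of $S$ are *saturated*, that is, have $Q=\infty$. The network itself is $X^\emptyset$.

**Lemma 2.1.** *If $W\ge2$, some state $x_S$, in which all stations outside $S$ are empty, is accessible from every state of $X^S$.*

*Proof.* Suppose that no packet arrives. If all draws equal $1$, all nonempty stations eventually transmit in every slot. With draws in $\{1,2\}$, let them from then on all transmit in the even slots, and give each odd slot to a single station. Give the odd slots first to the stations outside $S$ until these are empty, and then once to each station of $S$ in a fixed order. The resulting state does not depend on the initial one. ∎

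We call $X^S$ *ergodic* if the first visit to $x_S$ after time $0$ has finite mean from every state. By Lemma 2.1, $X^S$ has at most one stationary law $\pi_S$. When $\pi_S$ exists, the *throughput* of a station is its mean number of departures per slot divided by the mean slot length. It equals $\lambda_j$ for $j\notin S$. By symmetry, all stations of $S$ have the same throughput $\mu_S$.

### 2.3 Elementary estimates

Until the end of Section 5 we take $\sigma=1$, fix an integer $\kappa\ge2$, and assume
$$
m\le\kappa,\qquad \max_sW_s\le\kappa W,\qquad 1\le T_s,T_c\le\kappa,\qquad\text{and, under (P) only, }N\le\kappa W. \tag{2.1}
$$
This includes binary exponential back-off with any fixed number of stages. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We always assume $W\ge C$.

**Lemma 2.2.** *The following hold from any state at time $0$, whatever the outcomes of the transmissions.*

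*(a) For $L\ge1$ and $j\ge CL$, a station makes at least $j$ attempts in $LW$ given consecutive slots with probability at most $e^{-cj}$. It transmits in a given slot, other than through its initial counter, with probability at most $C/W$.*

*(b) (Steering.) Let $\kappa W\le a\le3\kappa W$ and $I=(a,a+w]$, and consider a saturated station. For each $r\in I$, its first attempt after $a$ falls in slot $r$ with probability at least $c/W$. If $J_0<\dots<J_m$ are subsets of $I$, each of size at least $W/(8m+8)$, its first $m+1$ attempts after $a$ fall successively in these sets with probability at least $c$. Both bounds are obtained by restricting at most $C$ successive draws.*

*Proof.* (a) Each draw exceeds $W/2$ with conditional probability at least $1/2$, and at most $2L+1$ such draws fit in $LW$ slots. This gives the tail bound. A transmission in slot $t$ comes from a draw made in $[t-\kappa W,t-1]$. There are on average at most $C$ such draws, and each expires at $t$ with probability at most $1/W$.

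(b) Restrict the draws to $(W/4,W/2]$ until an attempt falls in $(a-W/2,a]$. From then on, each draw reaches any later slot of $I$ with probability at least $1/(\kappa W)$. ∎

We shall use two further facts about steering. Under (R), one of any $m+1$ consecutive attempts is a departure. Also, a draw made at a time in $I$ expires in any given slot of $(a+w,a+2w]$ with probability at least $c/W$.

Part (a) implies
$$
\lambda_j\le C/W\quad\text{for all } j\notin S,\text{ whenever }\pi_S\text{ exists}. \tag{2.2}
$$

**Lemma 2.3.** *Consider a Poisson process on an interval, with mean number of points $z\ge4K^2$, where $K\ge1$ is an integer. Suppose that adding any $K$ points turns every configuration of an event $\mathcal E$ into one of $\mathcal E'$. Then*
$$
\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal E')+2e^{-z/(48K^2)}.
$$
*The same holds with deletion in place of addition.*

*Proof.* By Chernoff's bound, the number of points is within $z/(4K)$ of $z$, except with probability $2e^{-z/(48K^2)}$. On this event, add or delete $K$ uniformly chosen points. The density of the resulting law with respect to the Poisson law is a product of $K$ factors $j/z$ or $z/j$, with $|j/z-1|\le1/(2K)$. It is therefore at most $2$. ∎

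## 3. Model of an isolated station in an arbitrary channel

### 3.1 Dynamics

A *channel* is a deterministic sequence $(b_t,\theta_t)_{t\ge1}$ with $b_t\in\{0,1\}$ and $1\le\theta_t\le\kappa$. Slot $t$ has length $\theta_t$, and an attempt in it collides exactly when $b_t=1$. No regularity in $t$ is assumed. In this section the arrival rate satisfies $c/W\le\lambda\le C/W$.

We compare two stations.

- The *ordinary* station follows Section 2.1 and starts empty. Its queue length is $Q_t$.
- The *padded* station starts fresh with one packet, and receives a dummy packet whenever it would otherwise become empty. Its queue length is $Q_t^*\ge1$.

The phase of the padded station is that of a saturated station, so it is independent of the arrivals.

**Lemma 3.1.** *Two saturated stations in the same channel, started from any phases at the same time, can be coupled so that their phases agree after $\ell W$ slots, except with probability $Ce^{-c\ell}$.*

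*Proof.* Take the starting time as origin and put $a=\kappa W$. Split $I=(a,a+w]$ into $m+1$ intervals of nearly equal length. Let $J_i$ consist of the slots of the $i$-th interval on which $b_t$ takes its majority value, and steer the station through $J_0,\dots,J_m$.

Under (P), the stage after these attempts depends only on the channel. Under (R), stop at the first departure, when the stage is $0$. In both cases there is a stage $s^*$, independent of the initial phase, such that the phase at time $a+w$ is $(s^*,k)$ with probability at least $c/W$ for every $k\le w$. This is a Doeblin condition, which we apply on successive blocks of $a+w$ slots. ∎

### 3.2 Comparison with the padded queue

An idle period can help or harm the station, depending on which slots it skips. The next result bounds the total effect of all the idle periods.

**Proposition 3.2.** *Let $C\le L\le W$ and $n\le LW$. For every channel and every $1$-Lipschitz function $\psi$,*
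$$
|\mathbb E\psi(Q_n)-\mathbb E\psi(Q_n^*)|\le C(\log L)^{22}.
$$

*Proof.* Put $\ell=\lceil\log^2L\rceil$ and $H=C_1\ell$, where $C_1$ is a large integer constant. Put also $M=H^4$ and $\Delta=(H+1)MW$. For a saturated station that is fresh at time $s$, let $F_{s,t}$ be the number of arrivals minus the number of departures in $(s,t]$. Define
$$
e(s)=\mathbb P\Big(\min_{s\le t\le n}F_{s,t}\ge0\Big),\qquad
v(s)=\mathbb P\Big(\min_{s\le t\le n}F_{s,t}\ge-H\Big),\qquad
z_s=\frac{\mathbb P(Q_{s-1}=0)}{W}.
$$

*Step 1: a telescoping sum.* Let $G_s(x)$ be the mean of $\psi(Q_n^*)$ when the padded station is in state $x$ at time $s$. This function is $1$-Lipschitz in the queue length. Let $G_s(\varnothing)$ be its value for a fresh station with one packet, averaged over the draw, and assign this value to the empty state.

Evaluate $G_s$ along the trajectory of the ordinary station. It starts at $\mathbb E\psi(Q_n^*)$ and ends at $\psi(Q_n\vee1)$. Its increment in slot $s$ has conditional mean zero if $Q_{s-1}\ge1$.

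If $Q_{s-1}=0$, we must compare one step from the empty state with one padded step from a fresh single packet. Truncating the resulting queues at $2$ costs at most $C/W^2$. With the above convention for the empty state, both laws are within $C/W$, in total variation, of a fresh single packet. Hence the conditional mean increment is at most $C\omega_s/W+C/W^2$ in absolute value, where
$$
\omega_s=\max\{|G_s(x)-G_s(\varnothing)|:\ x\text{ has one or two packets}\}.
$$

To bound $\omega_s$, run the two padded stations with common arrivals and with phases coupled by Lemma 3.1. Except with probability $Ce^{-c\ell}$, the phases agree from time $s'=s+\ell W$ on, and each station has at most $H/4$ departures in $(s,s']$. On this event the queues differ by at most $H$.

Suppose moreover that the fresh station has $F_{s,t}<-H$ for some $t\le n$. Then $t>s'$. If $j$ packets arrive in $(s,s']$, both queues are at most $j+2$ at time $s'$, while their common net input on $(s',t]$ is less than $-j-3H/4$. The larger queue therefore needs a dummy packet by time $t$, and from then on the queues are equal.

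The exceptional event contributes at most $CLe^{-c\ell}$, by Lemma 2.2(a) and the Cauchy–Schwarz inequality. Thus $\omega_s\le Hv(s)+1/L$. Since $\sum_s z_s\le L\le W$,
$$
|\mathbb E\psi(Q_n)-\mathbb E\psi(Q_n^*)|\le C+CH\sum_{s=1}^nz_sv(s). \tag{3.1}
$$
The terms with $s>n-\Delta$ contribute at most $\Delta/W$ to the last sum. Assume from now on that $s\le n-\Delta$.

*Step 2: from $v$ to $e$.* On the event defining $v(s)$, the running minimum of $F_{s,\cdot}$ decreases at most $H$ times. So there is a time $r\in[s,s+HMW]$, equal either to $s$ or to a departure time, such that $F_{s,t}-F_{s,r}$ is nonnegative on $[r,r+MW]$ and at least $-H$ on $[r,n]$. The station is fresh at $r$. Adding $H$ arrivals in $(r,r+MW]$ produces the event defining $e(r)$, and Lemma 2.3 applies with error $2e^{-cH^2}$.

Call a slot $r$ *open* if (R) is in force or $b_r=0$. A departure can occur only in an open slot, and has probability at most $C/W$ there. Summing over $r$ gives
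$$
v(s)\le2e(s)+\frac CW\sum_{\substack{s<r\le s+HMW\\ r\text{ open}}}e(r)+\frac1L. \tag{3.2}
$$

*Step 3: from $e$ to the ordinary station.* Put
$$
g(s)=\mathbb P\big(Q_t\ge1\text{ for all }t\in[s+\Delta,n]\ \big|\ Q_{s-1}=0\big).
$$
We claim that every interval $J=(a,a']\subset(s,s+HMW]$ of at most $w$ slots satisfies
$$
\frac1W\sum_{r\in J,\ r\text{ open}}e(r)\le Cg(s). \tag{3.3}
$$

Suppose first that $a\le s+(\kappa+2)W$. For each $r\in J$, with probability at least $c/W$ the station stays empty until time $r-1$ and receives one packet in slot $r$. These events are disjoint, and (3.3) follows.

Otherwise, start from any state at time $a-(\kappa+2)W$. Lemma 2.2(a) holds conditionally on the arrivals. Hence, for any prescribed constant, the station holds more than that many packets $W$ slots later with probability at least $c$. We can then steer it as a saturated station, independently of later arrivals and without emptying it.

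Under (P), steer its first attempt after $a$ to an open slot $r\in J$. This has probability at least $c/W$. The station is then fresh and nonempty, so it stays nonempty until $n$ with probability at least $e(r)$. The events are again disjoint.

Under (R), fix $r\in J$ and $k\le W_0$. Steer the station to a departure in the $w$ slots preceding $r+k$, and let its next counter expire at $r+k$. This has probability at least $c/W$. At time $r+k-1$ the station has the same phase as a station which was fresh at $r$ with one packet and drew $k$, and it has at least as many packets. A trajectory lies in at most $C$ of these events as $k$ varies, because $r+k$ must be among the first $C$ attempts after steering begins. Summing over $k$ gives $e(r)\le Cg(s)$. This proves (3.3).

*Step 4: the last empty time.* Decomposing according to the last zero of $Q$ in $[0,n]$ gives
$$
\sum_sz_se(s)\le C,\qquad\sum_sz_sg(s)\le(\Delta+1)/W.
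$$
For the second bound, note that the event counted at index $s$ places this last zero in $[s-1,s+\Delta-1]$.

The range of summation in (3.2) splits into at most $3HM$ intervals to which (3.3) applies. Hence $\sum_sz_sv(s)\le C(HM)^2$, and (3.1) is at most $CH^{11}$. ∎

## 4. Dynamics of a network of stations

Throughout this section $\pi_S$ is assumed to exist, and $(X_t)_{t\in\mathbb Z}$ is the stationary version of $X^S$. We fix two stations $A\in S$ and $B\notin S$. Let $Q_t$ be the queue length of $B$, and put
$$
\lambda=\lambda_B,\qquad p=\mathbb P(Q_0=0).
$$
Lemma 2.1 gives $p>0$. The numbers of departures of the two stations in $(0,t]$ are $D_A(t)$ and $D_B(t)$.

### 4.1 Time spent near the empty state

As long as $B$ is nonempty, its arrivals have no influence on the channel. A busy period therefore ends when a Poisson process meets an independent boundary. Visits near a smooth boundary are estimated, for instance, in [12]. Here the boundary is arbitrary.

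**Lemma 4.1.** *For every integer $H\ge1$, we have $\mathbb P(Q_0\le H)\le CH^2p$.*

*Proof.* Consider a busy period beginning at time $0$ with $q$ packets, and let $\zeta$ be its length. Condition on the evolution that the network would have if $B$ were saturated. The elapsed time $\Theta_t$ and the number $D_t$ of departures of $B$ are then deterministic. The number $\mathcal N_t$ of arrivals has independent Poisson increments, and $\zeta$ is the first zero of $q+\mathcal N_t-D_t$.

Put $f_t(x)=\mathbb P(\zeta>t,\ \mathcal N_t\le x)$ and $\nabla_Hf(x)=f(x)-f(x-H)$. Since $f_t$ vanishes for $x\le D_t-q$,
$$
\mathbb P(\zeta>t,\ Q_t\le H)=f_t(D_t-q+H)=\nabla_H^3f_t(D_t-q+H).
$$
Let $\Phi_z$ be the Poisson distribution function with mean $z$. The Markov property at $\zeta$ gives
$$
f_t(x)=\Phi_{\lambda\Theta_t}(x)-\mathbb E\big[\Phi_{\lambda(\Theta_t-\Theta_\zeta)}(x-\mathcal N_\zeta);\ \zeta\le t\big].
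$$
Now $\nabla_H^3\Phi_z$ is a sum of $H^3$ translates of $\nabla_1^3\Phi_z$, and Fourier inversion gives
$$
|\nabla_1^3\Phi_z|\le\frac1{2\pi}\int_{-\pi}^{\pi}y^2e^{-z(1-\cos y)}\,dy\le Cz^{-3/2}.
$$
Every slot has length at least $1$, so
$$
\sum_{t\ge0}\mathbb P(\zeta>t,\ Q_t\le H)\le2\sum_{j\ge0}\min\{4,\ CH^3(\lambda j)^{-3/2}\}\le C(1+H^2/\lambda).
$$
In the stationary chain, a busy period begins at a given time with probability at most $\kappa\lambda p$. Multiplying the two bounds and using (2.2) yields $\mathbb P(1\le Q_0\le H)\le CH^2p$. ∎

### 4.2 Exchanging two saturated stations

**Lemma 4.2.** *We have $\mu_S\ge c/W$. Moreover, for the chain $X'=X^{S\cup\{B\}}$, with departure counts $D'_A$ and $D'_B$, there is a function $h$ such that $|h|\le C$ and*
$$
\mathbb E_x[D'_A(t)-D'_B(t)]=h(x)-\mathbb E_xh(X'_t)\qquad\text{for all }x,t.
$$

*Proof.* Put $n_0=\kappa W+w$ and $I=(\kappa W,n_0]$. Let $\mathcal E_j$ be the event that, at time $jn_0$, both $A$ and $B$ are in stage $0$, with counters at most $w$ that were drawn in $(jn_0-w,jn_0]$. We claim that $\mathbb P_x(\mathcal E_1)\ge c$ for all $x$. Under (R), this follows by steering each station to a departure in $I$.

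Under (P), fix distinct slots $t_A,t_B\in I$, and define a new law by conditioning each draw as it is made. Stations $A$ and $B$ are steered to $t_A$ and $t_B$, and their next counters expire in $(n_0,n_0+w]$. The counters of all other stations avoid $t_A$ and $t_B$. Then $\mathcal E_1$ occurs.

On the support of the new law, the original law has density at least $cW^{-2}(1-2/W)^\nu$, where $\nu$ counts the draws of the other stations up to time $n_0$. Under the new law each such draw still exceeds $W/2$ with probability at least $1/3$, so $\nu$ has mean at most $CN\le CW$. By Jensen's inequality, the support has original probability at least $cW^{-2}$. The supports for different pairs $(t_A,t_B)$ are disjoint, and summing proves the claim. The same argument for $A$ alone, in $X^S$, gives $\mu_S\ge c/W$.

Let $j^*$ be the first $j$ for which $\mathcal E_j$ occurs, so that $\mathbb E_xj^*\le C$. On $\{j^*=j\}$, exchange the current counters of $A$ and $B$ at time $jn_0$. Since $2w\le W_0$, this yields an equally likely history, identical in all other respects. Thus, given $j^*$, the law of the state at time $j^*n_0$ is symmetric in $A$ and $B$. It follows that
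$$
\mathbb E_x[(D'_A-D'_B)(t)]=\mathbb E_x[(D'_A-D'_B)(t\wedge j^*n_0)].
$$
By Lemma 2.2(a), the right side converges as $t\to\infty$ to a limit $h(x)$ with $|h(x)|\le C\,\mathbb E_xj^*\le C$. The Markov property gives the stated identity. ∎

### 4.3 Local decoupling

We construct the chain from independent variables attached to each station $i$ and slot $t$. These are a uniform draw for each stage, and a unit Poisson process $\Pi_{i,t}$ which provides $\Pi_{i,t}(\lambda_i\theta)$ arrivals if the slot has length $\theta$.

From now on $X'$ starts from $X_0$ with $B$ declared saturated, and uses the same variables as $X$. If $Q_0=0$, station $B$ starts in $X'$ with an independent fresh draw. Put
$$
\tau=\min\{t\ge0:Q_t=0\},\qquad u(L)=\mathbb P(\tau\le LW)\ge p.
$$
The two chains have the same transmissions up to slot $\tau$.

Given a channel for the slots after $\tau$, we can start three isolated stations in it at time $\tau$: a saturated copy of $A$, an ordinary copy of $B$, and a padded copy of $B$. They use the variables of $A$ and $B$.

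**Lemma 4.3.** *Let $L\ge1$ be an integer, $n=LW$ and $\varepsilon>0$. If $W\ge W'(\kappa,L,\varepsilon)$, there is a random channel with the following properties.*

1. *Given the history of $X$ up to $\tau$, it is independent of the variables used by the three copies.*
2. *Given $\tau\le n$, the following holds on $(\tau,n]$ with probability at least $1-\varepsilon$. Station $A$ has the departures of its copy, both in $X$ and in $X'$. Station $B$ has the arrivals and departures of its ordinary copy in $X$, and of its padded copy in $X'$.*

*Proof.* Let $\Lambda=\sum_{i\notin S\cup\{B\}}\lambda_i$. We distinguish two cases by a threshold $\Lambda_0=\Lambda_0(\kappa,L,\varepsilon)$, fixed in the first case. The arguments are written for $X$ and apply equally to $X'$.

*Case 1: $\Lambda>\Lambda_0$.* Take the constant channel $b_t=1$, $\theta_t=T_c$. Call slot $t$ *bad* if fewer than two stations other than $A,B$ transmit in it, while $A$ or $B$ transmits or $\Pi_{B,t}(\kappa\lambda)\ge1$. The copies can deviate only in a bad slot.

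Put $t_0=(\kappa+1)W$, fix $t\ge1$, and condition on the history up to time $t-t_0$. To estimate the probability that $t$ is bad, represent the subsequent draws of each station $i\notin S\cup\{B\}$ as follows.

- Up to time $t-W$, its $j$-th draw is $\lceil V_{i,j}W_s\rceil$, with $V_{i,j}$ uniform on $(0,1)$.
- Its first draw in $(t-W,t)$ uses a private coin with probability $1/(\kappa W)$ of heads, and expires at $t$ whenever the coin shows heads.

Let $\mathcal G_i$ be the event that the first $4\kappa(\kappa+1)$ variables $V_{i,j}$ lie in $(\frac1{4\kappa},\frac1{3\kappa}]$, that $\Pi_{i,r}(\lambda_i)\ge1$ for some $r\in(t-W/2,t)$, and that the coin shows heads. On $\mathcal G_i$, any counter of station $i$ running at time $t-W$ expires by $t-W/2$. The later arrival then guarantees that a draw is made in $(t-W,t)$. Hence station $i$ transmits in slot $t$.

The events $\mathcal G_i$ are independent, and $\mathbb P(\mathcal G_i)\ge c\lambda_i$ by (2.2). By Chebyshev's inequality, fewer than two of them occur with probability at most $C/\Lambda$. They do not involve the variables of $A$ and $B$, so Lemma 2.2(a) applies to these two stations conditionally on them. Slot $t$ is therefore bad with probability at most $C/(\Lambda W)$.

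Now condition on $Q_{-t_0}$. For $H\ge CL$, Lemmas 4.1 and 2.2(a) give
$$
\mathbb P(\tau\le n,\ \text{some slot of }(0,n]\text{ is bad})\le Cp\Big(\frac{LH^2}{\Lambda}+\sum_{q>H}q^2e^{-cq}\Big).
$$
Choosing first $H$ and then $\Lambda_0$ makes this at most $\varepsilon p/2\le\varepsilon u(L)/2$.

*Case 2: $\Lambda\le\Lambda_0$.* Condition on the history up to $\tau$. Let $X^\circ$ be the network obtained by removing $A$ and $B$ at time $\tau$, driven by the same variables. The channel consists of its busy indicators and slot lengths, so property 1 holds. We follow the spread of the perturbation, in the manner of the interaction graphs of [11].

Mark $A$ and $B$ at time $\tau$. Mark another station as soon as its transmission outcome, or its number of arrivals if it is unsaturated, differs between $X$ and $X^\circ$. Call a counter *marked* if it is the counter of $A$ at time $\tau$, or is drawn in either system by a marked station. Call a slot *discrepant* if the two systems have different sets of transmitters in it.

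Every discrepant slot is the expiry of a marked counter, and new marks appear only in discrepant slots. In such a slot at most one station is marked through its outcome, since two unmarked transmitters collide in both systems. On average at most $\kappa\Lambda_0$ stations are marked through their arrivals.

Let $M_t$ be the number of marked stations. Apply Lemma 2.2(a) from each marking time. It shows that slot $t$ is discrepant with probability at most $C\,\mathbb EM_{t-1}/W$, unless the initial counter of $A$ expires there. With this single exception,
$$
\mathbb EM_t\le\big(1+C(1+\kappa\Lambda_0)/W\big)\,\mathbb EM_{t-1},
$$
and the exceptional slot adds at most $1+\kappa\Lambda_0$. Hence $\mathbb EM_n$ and the mean number of marked counters up to time $n$ are bounded by a constant $C'=C'(\kappa,L,\Lambda_0)$.

The copies can first deviate in only two ways.

- The arrivals of $B$ differ in a discrepant slot. This has probability at most $CC'/W$.
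- Marked counters of two different stations expire together. As long as $M_t\le\sqrt W$, each new marked draw creates such a coincidence with probability at most $2/\sqrt W$. Also $\mathbb P(M_n>\sqrt W)\le C'/\sqrt W$.

The total probability is at most $CC'/\sqrt W$, which is below $\varepsilon/2$ for large $W$. ∎

### 4.4 The advantage of a saturated station

**Theorem 4.4.** *For each $\kappa$ there is $W^*(\kappa)$ with the following property. Assume (2.1) and $W\ge W^*(\kappa)$. If $S\ne\emptyset$ and $\pi_S$ exists, then*
$$
\mu_S>\lambda_B\qquad\text{for every }B\notin S.
$$

*Proof.* Suppose that $\mu_S\le\lambda=\lambda_B$. By Lemma 4.2 and (2.2), $c/W\le\lambda\le C/W$, so Section 3 applies.

Let $L_0<L_1$ be powers of $2$, depending only on $\kappa$. We take $L_0$ large enough for the estimates below and choose $L_1$ at the end. Take $W\ge L_1$ so large that Lemma 4.3 holds with $\varepsilon=L^{-4}$ for every power of two $L\in[L_0,L_1]$. Fix such an $L$ and put $n=LW$.

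Let $\mathcal N_t$ and $\mathcal N'_t$ count the arrivals of $B$ in $X$ and $X'$. Define
$$
F_t=Q_0+\mathcal N'_t-D'_B(t),\qquad Y=\Big(1-\min_{0\le t\le n}F_t\Big)^+,\qquad Q_n^*=F_n+Y.
$$
Thus $Q_n^*$ is the padded queue of $B$ in $X'$, and $Y$ is its number of dummy packets. We have $F_t=Q_t$ for $t\le\tau$.

*Step 1: there are few dummy packets.* For every $1$-Lipschitz function $\psi$,
$$
|\mathbb E[\psi(Q_n)-\psi(Q_n^*)]|+|\mathbb E[D_A(n)-D'_A(n)]|+|\mathbb E[\mathcal N_n-\mathcal N'_n]|\le L^{1/12}u(L). \tag{4.1}
$$
Indeed, all three differences vanish on $\{\tau>n\}$. On $\{\tau\le n\}$, replace the stations by the copies of Lemma 4.3. The numbers of arrivals and departures after $\tau$ have conditional second moments at most $CL^2$, so the replacement costs at most $CL\sqrt\varepsilon\,u(L)$. For the copies, the last two differences are zero. The first is bounded by Proposition 3.2, conditionally on $\tau$ and the channel.

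For a state $x$ of $X$, let $\hat h(x)$ be the value of $h$ when $B$ is declared saturated, averaged over a fresh draw if $B$ is empty. Lemma 4.2 and stationarity give
$$
\mathbb E[D'_A(n)-D'_B(n)]=\mathbb E\hat h(X_0)-\mathbb Eh(X'_n)=\mathbb E[\hat h(X_n)-h(X'_n)]\ge-Cu(L),
$$
because the last difference vanishes on $\{\tau>n\}$. At time $n$ we have the identity
$$
D_A-D_B=(D'_A-D'_B)+(D_A-D'_A)+(\mathcal N'_n-\mathcal N_n)+(Q_n-Q_n^*)+Y.
$$
The left side has nonpositive mean, since $\mu_S\le\lambda$. Therefore
$$
\mathbb EY\le L^{1/10}u(L). \tag{4.2}
$$

*Step 2: removing arrivals.* Put $K=\lfloor L^{2/5}\rfloor$ and
$$
\mathcal E=\{F_t<K\text{ for some }t\in(n/2,n]\}.
$$
The transmissions in $X'$ do not depend on the arrivals of $B$. Deleting $2K$ of these arrivals from the first $n/2$ slots turns $\mathcal E$ into a subset of $\{Y\ge K\}$. We apply Lemma 2.3 conditionally on $X_0$, the transmissions of $X'$ and the later arrivals, when $Q_0\le L^2$. When $Q_0>L^2$ we use Lemma 2.2(a) instead. With Lemma 4.1, this gives
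$$
\mathbb P(\mathcal E)\le2\,\mathbb P(Y\ge K)+Cp\Big(L^4e^{-cL^{1/5}}+\sum_{q>L^2}q^2e^{-cq}\Big).
$$
By (4.2) and Markov's inequality,
$$
\mathbb P(\mathcal E)\le\tfrac12L^{-1/4}u(L). \tag{4.3}
$$

*Step 3: two incompatible bounds.* Since $\{n/2<\tau\le n\}\subset\mathcal E$,
$$
u(L)-u(L/2)\le L^{-1/4}u(L). \tag{4.4}
$$
Next apply (4.1) to $\psi(q)=(K-q)^+$. As $Q_n^*\ge F_n$, we obtain $Kp\le K\,\mathbb P(\mathcal E)+L^{1/12}u(L)$, and hence
$$
p\le L^{-1/4}u(L). \tag{4.5}
$$

The product $\prod_{j\ge1}(1-2^{-j/4})$ is positive, so (4.4) gives $u(L_1)\le Cu(L_0)$. If $B$ is empty at some time in $[0,L_0W]$, then either it is empty at the end of this interval or a busy period begins within it. Thus
$$
u(L_0)\le p\,(1+\kappa\lambda L_0W)\le CL_0\,p.
$$
Now (4.5) with $L=L_1$ yields $1\le CL_0L_1^{-1/4}$. This is false for a sufficiently large choice of $L_1$. ∎

## 5. Stability conditions of the network

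Number the stations so that $\lambda_1\ge\dots\ge\lambda_N$. Write $X^k$ and $\mu_k$ for the chain and the throughput associated with $S=\{1,\dots,k\}$. The finite chain $X^N$ is ergodic, and $\mu_N$ is the saturation throughput per station. In general, $\mu_k$ depends on the inputs only through $\lambda_{k+1},\dots,\lambda_N$.

**Theorem 5.1.** *Assume (2.1) and $W\ge W^*(\kappa)$. Examine in turn the inequalities*
$$
\lambda_N<\mu_N,\qquad\lambda_{N-1}<\mu_{N-1},\qquad\dots,\qquad\lambda_1<\mu_1. \tag{5.1}
$$

1. *If those of index larger than $k$ hold, then $X^k$ is ergodic, so that the next inequality is well defined. If all of them hold, the network is ergodic.*
2. *If the first one to fail has $\lambda_k>\mu_k$, the network is transient.*
3. *If all arrival rates equal $\lambda$, the network is ergodic for $\lambda<\mu_N$ and transient for $\lambda>\mu_N$.*

*Proof.* (1) We use downward induction on $k$ and the method of induced chains [9].

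Let $S\supsetneq\{1,\dots,k\}$ be such that $\pi_S$ exists, and put $j=\max S$. Then $\lambda_j<\mu_S$. If $S=\{1,\dots,j\}$, this is an assumed inequality. Otherwise some $i<j$ lies outside $S$, and Theorem 4.4 gives $\mu_S>\lambda_i\ge\lambda_j$. There are finitely many such sets, so a sufficiently large $\alpha$ satisfies, for all of them,
$$
\sum_{j\in S,\ j>k}\alpha^j(\lambda_j-\mu_S)<0. \tag{5.2}
$$

Compactify the state space of $X^k$ by allowing the queue lengths $q_j$, $j>k$, to be infinite. The extended transition kernel $P$ preserves continuous functions. The set $\partial$ of states with some $q_j=\infty$, $j>k$, is compact and invariant.

Let $\theta(x)$ be the length of the slot following state $x$, and let $d_j(x)$ indicate a departure of station $j$ in that slot. The function
$$
f(x)=\sum_{j>k}\alpha^j\big(\lambda_j\theta(x)-d_j(x)\big)
$$
is continuous. Off $\partial$, it is the one-step drift of $\sum_{j>k}\alpha^jq_j$.

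Every invariant law on $\partial$ is a mixture of the laws $\pi_S$ considered above. Under $\pi_S$, the terms of $f$ with $j\notin S$ have mean zero. By (5.2), $f$ therefore has negative mean under every invariant law on $\partial$.

It follows that $\sum_{s<t}P^sf<0$ everywhere on $\partial$ for some $t$. Otherwise, a weak limit of time-averaged laws would be an invariant law on $\partial$ giving $f$ a nonnegative mean. By continuity, this $t$-step drift is at most some $-\delta<0$ on a neighbourhood of $\partial$, that is, outside a finite set. By Foster's criterion [9], this finite set is reached in finite mean time from every state. Lemma 2.1 then gives ergodicity.

(2) By part 1, $X^k$ is ergodic. For $i\le k$ we have $\lambda_i>\mu_k$, so in $X^k$ the arrivals minus the departures of station $i$ tend to $+\infty$ almost surely. In particular, these processes have finite infima.

The network coincides with $X^k$ until one of the first $k$ queues empties. If these queues are initially large enough, then with positive probability none of them ever empties and all tend to infinity. Such a state can be reached from any state in one slot, through a burst of arrivals. Hence every state is transient.

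(3) If $1\le k<N$ and $X^k$ is ergodic, Theorem 4.4 gives $\mu_k>\lambda_{k+1}=\lambda$. So only the first inequality of (5.1) can fail. ∎

**Remark 5.2.** In the same way, the inequality of index $k<N$ is automatic whenever $\lambda_k=\lambda_{k+1}$. One condition per distinct arrival rate is therefore enough.

## 6. A model with small initial windows

We now show that symmetry and nondecreasing windows do not suffice for the saturation rule.

**Theorem 6.1.** *Take $N=2$, $\sigma=T_s=T_c=1$, rule (R), and windows $(W_0,\dots,W_4)=(1,1,V,V,V)$. There is $\lambda<1/2$ such that, for all sufficiently large $V$, we have $\lambda<\mu_2$ and the network with both arrival rates equal to $\lambda$ is transient.*

*Proof.* Call the stations $A$ and $B$, and saturate $A$. Say that a station is *asleep* in stages $2,3,4$, and *awake* otherwise. An awake nonempty station transmits in every slot.

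*Step 1: epochs.* An *epoch* begins whenever $B$ falls asleep through a collision with an awake $A$. It has type 1 if $A$ stays awake, and type 2 if $A$ falls asleep at the same time. Barring ties and draws equal to $1$ from the long windows, the transitions are as follows.

- If both stations are asleep, the first to transmit succeeds and wakes up.
- A sleeping station that collides in stages $2$, $3$ and $4$ discards its packet. Its next packet collides at once with the other station, which is then in stage $1$. The two stations thereby exchange roles.
- If $A$ is asleep and transmits while $B$ is empty, it succeeds and wakes up. The next packet of $B$ then causes two collisions, which begin an epoch of type 2.

Fix $\lambda<1/2$, measure time and packets in units of $V$, and let $V\to\infty$. While $A$ sleeps and $B$ is awake, the queue of $B$ follows $Q\mapsto(Q-1)^++\mathrm{Poisson}(\lambda)$, apart from at most three collisions. This queue drains at speed $1-\lambda$. Being ergodic, it is afterwards empty with probability $1-\lambda$ at distant instants, independently in the limit.

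The exceptional draws have vanishing probability, as does the absence of any arrival while $B$ sleeps. So the statistics of an epoch converge to those of the model below, uniformly in the initial queue of $B$. From any state, the listed transitions produce a new epoch within $O(V)$ slots with probability bounded below. The rescaled epoch lengths thus have uniform exponential tails, and expectations converge as well.

In the limit model, $B$ sleeps for a time $Z$. It then needs a time
$$
y=y_0+\frac{\lambda}{1-\lambda}Z
$$
to empty, where $y_0\ge0$ accounts for its initial queue. Measured from the awakening of $B$, the possible attempts of $A$ occur at times $t_1<t_2<t_3$. Those before $y$ collide, and those after $y$ succeed independently with probability $1-\lambda$. The epoch ends at the first success, in which case the next one has type 2. Otherwise it ends at $t_3$, and the next one has type 1.

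Let $\Sigma_j$ denote a sum of $j$ independent uniform variables on $[0,1]$. Let $U^-<U^+$ be an ordered pair of such variables. Writing $d_A,d_B$ for the departures during the epoch, we have the following cases.

| Case | $\mathbb E d_A$ | $Z$ | $t_1$ |
|---|---|---|---|
| Type 1 | $3/2$ | $\Sigma_3$ | uniform, independent of $Z$ |
| Type 2, $A$ wakes first | $4/3$ | $U^++\Sigma_2$ | uniform, independent of $Z$ |
| Type 2, $B$ wakes first | $0$ | $U^-$ | $U^+-U^-$ |

The last two cases are equally likely. The gaps $t_2-t_1$ and $t_3-t_2$ are further independent uniform variables.

*Step 2: the balance of one epoch.* In each case put $P_k=\mathbb P(t_k>y)$ and $I=\mathbb E(t_3-y)^+$. The probability that the epoch ends with a success at $t_k$ is
$$
\rho_k=(1-\lambda)\Big(P_k-\sum_{j<k}\rho_j\Big).
$$
Once awake, $B$ has departures at rate $1$ before $y$ and at rate $\lambda$ after $y$. Hence
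$$
\mathbb E d_B=\mathbb Et_3-(1-\lambda)I-\lambda(\rho_1+\rho_2/2).
$$
Define $\Gamma=\mathbb E d_B-\mathbb Et_3+0.6(\rho_1+\rho_2+\rho_3)$. This is a linear form in $P_1,P_2,P_3,I$, with coefficients continuous in $\lambda$. At $\lambda=1/2$,
$$
\Gamma=0.3P_3-0.5I+0.025P_2-0.1125P_1. \tag{6.1}
$$

Consider the first two cases. The likelihood ratio order is preserved by adding an independent variable with log-concave density [13, Section 1.C], and a positive shift increases a log-concave law in this order. So $t_k-y$ is smaller in this order than it is in the *reference case*, namely type 1 with $y_0=0$. A ratio $\mathbb E\varphi/\mathbb E\gamma$, with $\varphi,\gamma\ge0$ and $\varphi/\gamma$ nondecreasing, is monotone for this order. Apply this to $t_3-y$ with the pair $(z^+,\mathbf 1_{z>0})$, and to $t_1-y$ with the pair $(\mathbf 1_{z>0},\mathbb P(z+\Sigma_1>0))$. We find that $I/P_3$ and $P_1/P_2$ are at most their reference values.

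At $\lambda=1/2$, the reference variable $t_k-y$ has the law of $\Sigma_{k+3}-3$. This gives
$$
P_1=\tfrac1{24},\qquad P_2=\tfrac9{40},\qquad P_3=\tfrac12,\qquad I=\frac{3^7-6\cdot2^7+15}{7!}=\tfrac{239}{840}.
$$
Hence (6.1) is at least $0.015P_3+0.004P_2$. The reference ratios are continuous in $\lambda$. So for $\lambda$ close to $1/2$, and for all $y_0$,
$$
\Gamma\ge0.01P_3\quad\text{and}\quad I\le P_3\qquad\text{in the first two cases}. \tag{6.2}
$$

In the third case, $U^+-2U^-$ has density $1-|z|$ on $[-1,1]$. At $\lambda=1/2$ it follows that $P_1\le1/2$, and that $t_3-y$ has the law of $\Sigma_4-1-y_0$. Use $P_2\ge P_1$ and the inequality $0.3\,\mathbf 1_{z>0}-0.5z^+\ge-0.5(z-0.6)^+$. Since
$$
\mathbb E(\Sigma_4-1.6)^+=0.4+\frac{1.6^5-4\cdot0.6^5}{120}<0.485,
$$
we get $\Gamma>-0.2425-0.04375>-0.287$. The variables $t_k-y$ have bounded densities, so $\Gamma$ is continuous in $\lambda$ uniformly in $y_0$. We now fix $\lambda<1/2$ so that (6.2) holds and $\Gamma\ge-0.29$ in the third case.

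Let $\chi$ and $\chi'$ indicate that the present and the next epoch have type 2. Put
$$
\Xi=d_B-d_A+0.6(\chi'-\chi),\qquad\Omega=\text{length of the epoch}-d_A-d_B.
$$
For type 1, $\mathbb E\Xi=\Gamma\ge0.01P_3$ and $\mathbb E\Omega\le I\le P_3$. For type 2, $\mathbb E\Omega\le\frac13+\frac32<2$ and
$$
\mathbb E\Xi\ge\tfrac12\cdot\tfrac16+\tfrac12\big(\tfrac43-0.29\big)-0.6=0.005.
$$
With $\eta=1/400$, we have $\mathbb E[\Xi-\eta\Omega]\ge0$ for both types and all $y_0$.

*Step 3: conclusion.* For finite $V$, the conditional mean of $\Xi-\eta\Omega$ at the start of each epoch is at least $-o(1)$, uniformly as $V\to\infty$. Rescaled epochs have bounded second moments and means bounded below, and the terms $\chi'-\chi$ telescope. The strong law for martingales gives, almost surely,
$$
\liminf_{t\to\infty}\frac{D_B(t)-D_A(t)-\eta\,\big(t-D_A(t)-D_B(t)\big)}{t}\ge-o(1).
$$
Since $\limsup D_B(t)/t\le\lambda$, we obtain for large $V$
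$$
\limsup_{t\to\infty}\frac{D_A(t)}t\le\lambda-\frac{\eta(1-2\lambda)-o(1)}{1-\eta}<\lambda.
$$
Transience follows as in part 2 of Theorem 5.1.

Finally, saturate $B$ as well, which amounts to taking $y_0=\infty$. Each epoch is then followed by one of type 1 with probability $1-o(1)$, and epochs of type 1 have $\mathbb E\Omega=o(1)$. The total throughput thus tends to $1$. The start of an epoch of type 1 is accessible from every state, so the stationary law is unique, and hence symmetric. Therefore $\mu_2\to1/2>\lambda$. ∎

## 7. Partial conclusion

Under (2.1) and for large windows, the saturation throughput is the exact stability threshold of the symmetric buffered network, and (5.1) extends this to unequal inputs. With a retry limit, the required window size does not depend on the number of stations. Theorem 6.1 shows that the rule does not follow from symmetry alone.

Three questions remain open. We have not treated equality in (5.1). Under rule (P), we do not know whether the condition $N\le\kappa W$ can be removed. Finally, the proof gives a very large $W^*(\kappa)$, so it does not cover binary exponential back-off with the usual initial windows $16$ and $32$.

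## References

[1] F. Baccelli and S. Foss, On the saturation rule for the stability of queues, *J. Appl. Probab.* 32 (1995).

[2] L. Barletta and F. Borgonovo, Stability and instability conditions for slotted Aloha with exponential backoff, arXiv:1702.00991.

[3] G. Bianchi, Performance analysis of the IEEE 802.11 distributed coordination function, *IEEE J. Sel. Areas Commun.* 18 (2000).

[4] C. Bordenave, D. McDonald and A. Proutière, Asymptotic stability region of slotted-Aloha, arXiv:0809.5023.

[5] S. Borst, M. Jonckheere and L. Leskelä, Stability of parallel queueing systems with coupled service rates, arXiv:1001.1560.

[6] J.-W. Cho, J.-Y. Le Boudec and Y. Jiang, On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol, arXiv:1106.6328.

[7] R. Combes, F. Mathieu and T. Bonald, Exponential backoff: meta-stability and implicit admission control, arXiv:2609.37073.

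[8] K. R. Duffy, Mean field Markov models of wireless local area networks, *Markov Process. Related Fields* 16 (2010).

[9] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

[10] G. Fayolle and P. Muhlethaler, A Markovian analysis of IEEE 802.11 broadcast transmission networks with buffering, arXiv:1506.06011.

[11] C. Graham and S. Méléard, Chaos hypothesis for a system interacting through shared resources, *Probab. Theory Related Fields* 100 (1994).

[12] R. Keener, Improving Brownian approximations for boundary crossing problems, arXiv:1301.7625.

[13] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[14] W. Szpankowski, Stability conditions for some distributed systems: buffered random access systems, *Adv. Appl. Probab.* 26 (1994).

[15] Q. Wang and M. Liu, Throughput optimal switching in multi-channel WLANs, arXiv:1201.6065.
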